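# Polynomial-Time Linear Non-Gaussian Causal Discovery under Confounding of Nearly Full Rank and Unknown Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independent component analysis (CICA) was proposed as a tractable route to causal discovery with latent variables, but without a bound on time or sample size. We prove such bounds for linear acyclic models with $m$ observed and $p$ latent variables. The latent variables may have any joint distribution subject to a moment bound, and $p$ may be almost $m$. We assume that each noise term has a cumulant of order between five and a fixed $r$ that is bounded away from zero. We also assume that the latent term of each variable is a bounded linear combination of the latent terms of its non-children.

For randomly drawn edge weights, our algorithm recovers the graph on the observed variables in polynomial time from polynomially many samples, and estimates its weights at rate $n^{-1/2}$. Under a stronger redundancy condition it does so for all weights bounded away from zero and infinity. For loadings in general position and out-degree at most $\Delta$, the required linear combinations exist when $p+\Delta<m$ and $p+2\Delta<m$, respectively. Neither inequality can be relaxed. The main tool recovers a rank-one summand of a noisy tensor with an error that does not depend on the conditioning of the remainder.

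## 1 Introduction

Non-Gaussian noise makes a linear causal model identifiable from observational data (Shimizu et al., 2006). Unmeasured common causes complicate this picture. The hardest case is also a natural one: many dependent latent variables affect every measurement, and the measurements also affect one another.

Existing guarantees exclude this case in different ways. The GIN condition needs pure children (Xie et al., 2020). Regression-based methods exclude edges between confounded variables (Wang & Drton, 2023). Overcomplete ICA allows general graphs, but requires the latent variables to be linear mixtures of independent sources (Hoyer et al., 2008; Dai et al., 2026). Pairwise cumulant methods share that requirement, and their cumulant order grows with the number of confounders (Schkoda et al., 2024; Cai & Hara, 2026).

The CICA paper (Anonymous, n.d.) suggests another route. It seeks an unmixing matrix whose outputs are independent given the latent variables, and reads the graph from the sparsest such matrix. Its motivation is that two-sided projections $\omega_1^\top Y\perp\!\!\!\perp\omega_2^\top Z$ carry more information than one-sided ones. Its sparsity analysis is carried out for one factor, and its optimization step has no guarantee. This leaves a basic question. *Can the graph be learned efficiently without decomposing, or even modelling, the latent variables?*

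We show that it can. A noise term that is the only source shared by two projections forces the determinant of a matrix of cumulants to vanish on a hyperplane. The normal of this hyperplane is the mixing direction of the noise. The latent variables may make the matrix arbitrarily ill-conditioned, or singular everywhere. Nevertheless, after a small random perturbation, one eigenvalue computation recovers the normal. It also returns spurious directions, which we remove using acyclicity and sparsity.

**Contributions:**

1. We analyze a perturbed Jennrich algorithm that recovers one rank-one direct summand of a tensor, with no assumption on the other summand (Theorem 1).
2. Under moment and signal-strength bounds, we compute in polynomial time a short list that approximates every source isolated by two projections (Theorem 2). For loadings in general position, this covers the CICA mixing matrix for every $p<m$.
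3. Under a redundancy condition on the loadings, we recover the graph and weights among the observed variables with polynomial time and sample size (Theorem 3).
4. We show that the bounds $p+\Delta<m$ and $p+2\Delta<m$ are sharp. At $p=m$, source recovery can require a sample size exponential in the confounding variance (Theorems 4 and 5).

## 2 Background

### 2.1 Problem Setup

We observe $n$ independent copies of $X\in\mathbb R^m$, $m\ge2$, where

$$X=BX+ML+E. \tag{1}$$

Here $B_{ji}\neq0$ exactly when $i\to j$ is an edge of a DAG $G$. The vector $L\in\mathbb R^p$ is latent, and $M\in\mathbb R^{m\times p}$. All variables are centered. With $W=I-B$ and $A=W^{-1}$,

$$X=AZ,\qquad Z=U+E,\qquad U=ML. \tag{2}$$

For an arbitrary invertible $A$, equation (2) is the generative model of CICA. Fix an integer $r\ge5$ and a number $K\ge2$.

**Assumption 1.** *The variables $E_1,\dots,E_m$ and the vector $L$ are independent. For every $i$,*

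$$\operatorname{Var}(E_i)\ge 1/K,\qquad \mathbb E|Z_i|^{2r}\le K,\qquad \max_{5\le j\le r}|\operatorname{cum}_j(E_i)|\ge 1/K.$$

Nothing else is assumed about the law of $L$. Its coordinates may be discrete, Gaussian, or nonlinear functions of each other. The choice $r=6$ covers uniform, Laplace, exponential and symmetric binary noise. By Marcinkiewicz's theorem, every non-Gaussian law with all moments has a nonzero cumulant of some order at least five.

**Notations.** Let $\eta\in(0,1/2]$ be a failure probability and put $\Lambda=mK/\eta$. The letters $C,c_1,c_2,\dots$ denote constants that depend only on $r$. We write $x\lesssim y$ for $x\le\Lambda^Cy$, so this symbol hides polynomial factors.

The children of $i$ are $\operatorname{Ch}(i)$, and $e_i$ is a coordinate vector. The covariance of $X$ is $\Sigma$, and the sample covariance is $\hat\Sigma$. We set

$$\|x\|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2},\qquad d(v,a)=\min_{t\in\mathbb R}\|v-ta\|_\Sigma/\|v\|_\Sigma .$$

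Thus $d$ is the sine of the angle after whitening. Tensors carry the Frobenius norm. We say that $M$ is in *general position* if every $p$ of its rows are linearly independent.

Running times refer to exact arithmetic with Gaussian sampling. An eigenvalue problem of size $N$ is charged $O(N^3)$ operations.

### 2.2 Preliminaries

The cumulant tensor $\kappa_j(X)$ is symmetric, transforms multilinearly, and is additive over independent summands. For a symmetric tensor $T$ and $q\in\mathbb R^m\otimes\mathbb R^m$, let $T[q]$ be the contraction of two indices of $T$ with $q$. We write $q(v)=\langle q,v\otimes v\rangle$.

We also use the Darmois–Skitovich theorem (Kagan et al., 1973). Two linear forms in finitely many independent, nondegenerate, non-Gaussian variables are independent if and only if no variable has a nonzero coefficient in both.

## 3 Method

We first explain why a direct search fails (§3.1). We then define isolated sources (§3.2), extract them (§3.3), and recover the causal structure (§3.4).

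### 3.1 Motivation: obstacles to a direct search

The CICA paper proposes to make certain off-diagonal minors of $\operatorname{Cov}(WX)$ vanish (its Lemma 4). This criterion is necessary in model (2). It cannot be sufficient, because every whitening matrix satisfies it. One could instead search for the two-sided projections themselves, but this is intractable in general.

**Proposition 1.** *Given a linear non-Gaussian acyclic model with rational weights and two sets $Y,Y'$ of its variables, it is NP-hard to decide whether $\omega_1^\top Y\perp\!\!\!\perp\omega_2^\top Y'$ for some nonzero $\omega_1,\omega_2$.*

Our algorithm relies on the existence of suitable projections and never searches for them.

### 3.2 Isolated Sources

In this subsection and the next, $X$ is any centered random vector with $\Sigma\succ0$ and

$$\mathbb E|w^\top X|^{2r}\le K(w^\top\Sigma w)^r\quad\text{for all }w\in\mathbb R^m. \tag{3}$$

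**Definition 1 (Isolated source).** *A source $\xi$ with direction $a$ is isolated by $(\omega_1,\omega_2)$ if*

$$X\overset{d}{=}a\xi+R_1+R_2,\qquad \omega_1^\top R_1=0,\qquad \omega_2^\top R_2=0,\qquad(\omega_1^\top a)(\omega_2^\top a)\ne0,$$

*where $\xi,R_1,R_2$ are centered and independent, and $\operatorname{Var}\xi=1$. It is $K$-visible if, in addition,*

$$|\operatorname{Corr}(\omega_1^\top X,\omega_2^\top X)|\ge1/K\qquad\text{and}\qquad\max_{5\le j\le r}|\operatorname{cum}_j(\xi)|\ge1/K.$$

The two projections share only $\xi$. The vectors $R_1,R_2$ need not decompose further. The definition includes every source that affects an independence statement between linear projections, such as those tested by GIN and TIN (Dai et al., 2022).

**Lemma 1.** *Let $X=\sum_e a_e\xi_e$ be a finite linear mixture of independent, standardized, non-Gaussian sources. If deleting source $e$ changes the set of pairs $(\omega_1,\omega_2)$ with $\omega_1^\top X\perp\!\!\!\perp\omega_2^\top X$, then that source is isolated.*

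**Lemma 2.** *If $(a,\xi)$ is isolated by $(\omega_1,\omega_2)$ and $q=\omega_1\otimes\omega_2$, then for $5\le j\le r$,*

$$\kappa_j(X)[q]=\operatorname{cum}_j(\xi)\,q(a)\,a^{\otimes(j-2)}. \tag{4}$$

*Over all representations of the law of $X$, the $K$-visible isolated sources have at most $m(m+1)/2$ distinct directions.*

### 3.3 Extracting Isolated Sources

For $N\times N$ matrices $T_1,\dots,T_m$, write $T(w)=\sum_iw_iT_i$. The following procedure is a perturbed form of Jennrich's algorithm (Leurgans et al., 1993).

**Procedure NORMALS$(T,\delta)$**

1. Draw $\Gamma_1,\dots,\Gamma_m\in\mathbb C^{N\times N}$ and $g,h\in\mathbb C^m$ with independent standard complex Gaussian entries. Put $\tilde T_i=T_i+\delta\Gamma_i$.
2. For each root $z$ of $\det\tilde T(g+zh)$, find nonzero $x,x'$ with $\tilde T(g+zh)x=0$ and $x'^\top\tilde T(g+zh)=0$.
3. For each root, output the vector $(x'^\top\tilde T_ix)_{i\le m}$.

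**Theorem 1 (One summand, arbitrary remainder).** *Let $b\in\mathbb R^m$ and $q\in\mathbb R^N$ be unit vectors. Let $u\in\mathbb R^N$ satisfy $\gamma:=|q^\top u|>0$, and let $\delta>0$. Suppose that for all $w\in\mathbb C^m$,*

$$\|T(w)q-(b^\top w)u\|\le\delta\|w\|,\qquad \|T(w)^\top q-(b^\top w)u\|\le\delta\|w\|. \tag{5}$$

*With probability at least $3/4$, one of the $N$ outputs $v$ of NORMALS$(T,\delta)$ satisfies*

$$\sin\angle(v,b)\le C_0N^5m^{5/2}\,\delta/\gamma,$$

*where $C_0$ is an absolute constant.*

The bound contains no norm, rank, eigenvalue gap or condition number of $T$. This is what makes the later results uniform over the latent law.

We apply the theorem to a tensor of order five, read as $m$ matrices of size $N=m^2$. Equation (4) supplies hypothesis (5).

**Algorithm 1 (Source list)**

1. Whiten the sample by $\hat\Sigma^{-1/2}$ and compute its empirical cumulants $\hat\kappa_5,\dots,\hat\kappa_r$. Put $\delta=\Lambda^{c_1}n^{-1/2}$.
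2. For each $j\in\{5,\dots,r\}$, repeat the following $\lceil\log_2(2m^2/\eta)\rceil$ times.
   - Draw a uniform unit vector $t\in\mathbb R^m$. Contract $j-5$ indices of $\hat\kappa_j$ with $t$ to obtain $T$.
   - Run NORMALS$(T,\delta)$. Replace each output $v$ by the real unit vector $x$ that maximizes $|x^\top v|$. Discard it if the maximizer is not unique up to sign.
   - Keep each resulting $v$ that passes the ridge regression test
   $$\min_{q'}\ \|T[q']-v^{\otimes3}\|^2+\delta^2\|q'\|^2\le(\Lambda^{c_2}\delta)^2. \tag{6}$$
3. Return the list $\mathcal V$ of vectors $\hat\Sigma^{1/2}v$, over all kept $v$.

**Theorem 2 (Extraction).** *Assume (3) and $n\ge\Lambda^C$. Algorithm 1 runs in time polynomial in $n$, $m$ and $\log(1/\eta)$, and $|\mathcal V|\le Cm^2\log(m/\eta)$. With probability at least $1-\eta$, both statements below hold with $\varepsilon=\Lambda^Cn^{-1/2}$.*

*(a) For every $K$-visible isolated source with direction $a$, some $v\in\mathcal V$ has $d(v,a)\le\varepsilon$.*

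*(b) For every $v\in\mathcal V$ and every source with direction $a$ isolated by $(\omega_1,\omega_2)$,*

$$\frac{|\omega_1^\top v|\,|\omega_2^\top v|}{\operatorname{sd}(\omega_1^\top X)\operatorname{sd}(\omega_2^\top X)}\;d(v,a)\le\varepsilon .$$

Part (b) controls the spurious entries. A listed vector is either close to $a$ or nearly annihilated by one of the two projections.

**Definition 2 (Proxy).** *Let $i\notin S$. A proxy for $i$ avoiding $S$ is a vector $y\in\mathbb R^m$ with*

$$y^\top M=0,\qquad y_i=1,\qquad y_j=0\ \ (j\in S),\qquad\|y\|\le K.$$

A proxy expresses $U_i$ as a linear combination of the $U_j$ with $j\notin S\cup\{i\}$. The projections $Z_i$ and $y^\top Z$ then share only $E_i$.

**Corollary 1 (CICA).** *Consider model (2) with any invertible $A$, under Assumption 1. Let $n\ge\Lambda^C$, and run Algorithm 1 with $K$ replaced by a suitable power of $\Lambda$. With probability at least $1-\eta$, for every $i$ that has a proxy, some $v\in\mathcal V$ satisfies $d(v,Ae_i)\lesssim n^{-1/2}$.*

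A proxy avoiding the empty set exists exactly when $e_i$ has distance at least $1/K$ from the column space of $M$. In general position this distance is positive for every $p<m$.

### 3.4 Recovery of the Causal Structure

We give two sufficient conditions. The same algorithm serves both.

**Condition A (Random weights).** *Every $i$ has a proxy avoiding $\operatorname{Ch}(i)$. The graph, $M$, and the laws of $L$ and $E$ are fixed. The edge weights are then drawn independently of the samples of $(L,E)$. Each weight has a density bounded by $K$ and supported in $[-K,K]$.*

**Condition B (All weights).** *For some $\Delta$, all out-degrees are at most $\Delta$. Every $i$ has a proxy avoiding $\operatorname{Ch}(i)\cup S$ for every $S\not\ni i$ with $|S|\le\Delta$. Every edge weight has absolute value in $[1/K,K]$.*

For one factor with nonzero loadings, the proxy requirement in Condition A is a quantitative form of Condition 2 of the CICA paper.

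Write $a_i=Ae_i$. The identity $AW=I$ gives

$$e_i=a_i-\sum_{j\in\operatorname{Ch}(i)}B_{ji}a_j .$$

We use it to select the $a_i$ from the list, starting at the sinks. Let $\Theta=\Lambda^{c_3}$ and $\theta=\Lambda^{-c_4}$.

**Algorithm 2 (Causal structure)**

1. Compute $\mathcal V$ as in Corollary 1, with failure probability $\eta/2$. Set $D=\emptyset$.
2. Repeat the following $m$ times.
   - For each $i\notin D$ and $v\in\mathcal V$, minimize $\|e_i-\beta v+\sum_{j\in D}\alpha_jv_j\|_{\hat\Sigma}$ over $\beta$ and $(\alpha_j)$.
   - Call $(i,v)$ *admissible* if the minimizer is unique, the minimum is at most $\theta$, and all coefficients have absolute value at most $\Theta$. Its *support* is $S=\{j\in D:|\alpha_j|>\theta\}$.
   - Choose an admissible pair with smallest support. Declare $S$ to be the children of $i$, set $v_i=v$, and add $i$ to $D$.
3. Rescale the rows of $[v_1,\dots,v_m]^{-1}$ to have unit diagonal, obtaining $\hat W$. Return the graph and $\hat B=I-\hat W$.

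**Theorem 3 (Main theorem).** *Consider model (1) under Assumption 1 and either Condition A or Condition B. Algorithm 2 runs in time polynomial in $n$, $m$ and $\log(1/\eta)$. If $n\ge(mK/\eta)^C$, then with probability at least $1-\eta$ it returns exactly $G$, and*

$$\max_{i,j}|\hat B_{ji}-B_{ji}|\le (mK/\eta)^C\,n^{-1/2}.$$

*The exponent $C$ depends only on $r$. Under Condition A, the probability includes the draw of the weights.*

The algorithm is given $r$, $K$ and $\eta$. It is not given $p$, $\Delta$, $M$ or a causal order. The bound does not involve the condition number of $I-B$, which can be exponential in $m$.

If $M$ is in general position, any $p$ rows span all the others. The proxies in Conditions A and B therefore exist, for some $K$, when $p+\Delta<m$ and $p+2\Delta<m$, respectively. For Gaussian loadings we can bound their norms.

**Proposition 2.** *Fix a DAG with out-degrees at most $\Delta$, and let $M$ have independent standard Gaussian entries. Each statement below holds with probability at least $1-\eta$.*

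*(a) If $p+\Delta<m$, the proxies in Condition A exist with norm at most $(m/\eta)^4$.*

*(b) If $p+2\Delta\le(1-c)m$ with $c>0$, the proxies in Condition B exist with norm at most $2^{1/c}(m/\eta)^4$.*

**Example 1.** Let $0.9m$ dependent latent variables affect every observed variable through Gaussian loadings. Let each observed variable have fewer than $0.1m$ children, with random weights. The graph can have of order $m^2$ edges, all of them confounded, and no variable need be a pure child. Under Assumption 1, Theorem 3 recovers it in polynomial time.

**Remark 1.** Exact low rank is not essential. Theorem 3 still holds if $y^\top M=0$ in Definition 2 is relaxed to $\operatorname{sd}(y^\top U)\le n^{-1/2}$ (Appendix A.7).

## 4 Sharpness

The first result shows that neither bound on $p$ can be improved, even with infinite data.

**Theorem 4.** *Let $1\le p<m$, $k=m-p$, and let $M$ be in general position. Obtain $M'$ by negating the first row of $M$. There are bounded latent variables, symmetric binary noises, and a vector $\lambda\in\mathbb R^k$ with no zero entry that have the following property.*

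*For every $\beta\in\mathbb R^k$, consider model (1) with loadings $M$, weights $\beta$ from node $1$ to nodes $2,\dots,k+1$, and no other edges. It has the same observed law as the model with loadings $M'$ and weights $\beta+\lambda$.*

*Consequently, among models with $p$ factors in general position and out-degrees at most $\Delta$:*

*(a) if $p+\Delta\ge m$, there are a graph, a latent law and noise laws for which no choice of weights is identifiable;*

*(b) if $p+2\Delta\ge m$, two different graphs can give the same observed law.*

Corollary 1 needs a sample size polynomial in the strength of the confounding. This fails at $p=m$, even for sub-Gaussian confounders.

**Theorem 5.** *Let the $E_i$ be independent and uniform on $\{-1,1\}$, and let $\sigma\ge2$. There is an independent, centered, sub-Gaussian vector $U\in\mathbb R^m$ with $\mathbb E|U_i+E_i|^{2r}\le C\sigma^{2r}$ that has the following property. For every orthogonal $A$, the law of $n$ samples of $A(U+E)$ is within total variation distance $2nm\,e^{-\sigma^2}$ of the law of $n$ samples of $N(0,\sigma^2I)$.*

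Thus a sample of size much smaller than $e^{\sigma^2}/m$ is almost independent of $A$, although Assumption 1 holds with $r=6$ and $K$ polynomial in $\sigma$.

## 5 Conclusion

Under the stated moment and redundancy conditions, the causal structure among the observed variables can be learned in polynomial time without a model for the latent variables. For random weights and Gaussian loadings, this holds up to the identifiability boundary $p+\Delta=m-1$.

The results are theoretical. The polynomial exponents are large and have not been optimized, and we report no experiments. We do not recover a graph among the latent variables, since the model does not posit one.

## A Proofs

### A.1 Proof of Proposition 1

It is NP-hard to decide whether a bipartite graph with parts $P,Q$ contains a complete bipartite subgraph with $k$ vertices on each side (Garey & Johnson, 1979, problem GT24). Label each part by distinct positive integers, and assume $1\le k\le\min(|P|,|Q|)$.

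Create one variable for each vertex. For each non-edge $(i,j)\in P\times Q$, create a root with edges of weight one to $i$ and $j$. Create variables $Y_0,\dots,Y_{|P|-k}$, with weight $i^l$ from each $i\in P$ to $Y_l$. Create $Y'$ from $Q$ in the same way.

The roots are the only common ancestors of $Y$ and $Y'$. The noise of root $(i,j)$ has coefficient $\pi_1(i)=\sum_l\omega_{1,l}i^l$ in $\omega_1^\top Y$, and the analogous coefficient $\pi_2(j)$ in $\omega_2^\top Y'$. By Darmois–Skitovich, independence holds exactly when the supports of $\pi_1$ in $P$ and $\pi_2$ in $Q$ span a complete bipartite subgraph.

A nonzero polynomial of degree at most $|P|-k$ has support of size at least $k$ in $P$, and every $k$-subset is such a support. The same holds for $Q$. So the two decision problems have the same answer. ∎

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* By Darmois–Skitovich, a pair is independent exactly when $(\omega_1^\top a_f)(\omega_2^\top a_f)=0$ for all $f$. If deleting $e$ changes the status of a pair, this product is nonzero for $f=e$ only. For $f\ne e$, put $a_f\xi_f$ into $R_1$ if $\omega_1^\top a_f=0$, and into $R_2$ otherwise. ∎

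*Lemma 2.* Independent summands of $X$ inherit its finite moments. Hence

$$\kappa_j(X)=\operatorname{cum}_j(\xi)a^{\otimes j}+\kappa_j(R_1)+\kappa_j(R_2).$$

Contraction with $\omega_l$ annihilates $\kappa_j(R_l)$, which gives (4).

Let $(a',\xi',q')$ be another isolated source, with $a'$ not parallel to $a$. Choose $j\ge5$ with $\operatorname{cum}_j(\xi)\ne0$. Contracting with $q$ and $q'$ in both orders gives

$$\operatorname{cum}_j(\xi)q(a)q'(a)\,a^{\otimes(j-4)}=\operatorname{cum}_j(\xi')q'(a')q(a')\,a'^{\otimes(j-4)}.$$

The two tensor powers are not parallel, so $q'(a)=0$. For a family of visible sources with distinct directions, $q_e(a_f)$ is therefore nonzero exactly when $e=f$. The symmetric matrices $a_ea_e^\top$ are thus linearly independent, which bounds their number. ∎

### A.3 Proof of Theorem 1

All constants in this proof are absolute. We show that the determinant has a zero near the hyperplane $H=\{w\in\mathbb C^m:b^\top w=0\}$. We then show that its gradient at every such zero on the sampled line is nearly parallel to $b$.

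**Step 0: the outputs are gradients.** Almost surely $g$ and $h$ are linearly independent. Given them, the pair $(\tilde T(g),\tilde T(h))$ has a density. Thus $\det\tilde T(g+zh)$ almost surely has $N$ simple roots.

At a simple root the adjugate is nonzero, and so is a multiple of $xx'^\top$. By Jacobi's formula, the output is a nonzero multiple of the gradient of $w\mapsto\det\tilde T(w)$ at that point.

Put

$$h_0=h/(b^\top h),\qquad g_0=g-(b^\top g)h_0\in H,\qquad F(w,s)=\det\tilde T(w+sh_0)\quad(w\in H).$$

The sampled line is $\{g_0+sh_0:s\in\mathbb C\}$, and $b^\top(g_0+sh_0)=s$. For a large enough $C$, with probability at least $0.9$,

$$\|g\|,\|h\|\le C\sqrt m,\qquad |b^\top g|\le C,\qquad|b^\top h|\ge1/C,\qquad\|\Gamma\|\le CN\sqrt m. \tag{7}$$

On this event, $\|g_0\|$ and $\|h_0\|$ are $O(\sqrt m)$.

Let $\rho=C_1N^{7/2}m^{3/2}\delta/\gamma$, with $C_1$ fixed below. We may assume $\rho\le1$, since otherwise the claimed bound exceeds one.

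**Step 1: some root has $|s|\le N\rho$.** Let $s_0,\dots,s_N$ be the $(N+1)$-st roots of unity multiplied by $\rho$. Put $w_k=g_0+s_kh_0$. These points are nonzero and independent of $\Gamma$.

Given $w_k$, the entries of $\tilde T(w_k)$ are independent complex Gaussians of variance $\delta^2\|w_k\|^2$. The distance from a column to the span of the others is at most $t\delta\|w_k\|$ with probability at most $t^2$. The row norms of the inverse are the reciprocals of these distances. Therefore

$$\Pr\Big(\|\tilde T(w_k)^{-1}\|>\frac{x}{\delta\|w_k\|}\Big)\le\frac{N^2}{x^2}.$$

So with probability at least $0.98$,

$$\|\tilde T(w_k)^{-1}\|\le\frac{10N^{3/2}}{\delta\|w_k\|}\quad\text{for all }k. \tag{8}$$

Assume (7) and (8). Fix $k$, and abbreviate $Q=\tilde T(w_k)$ and $s=s_k$. By (5) and (7),

$$Qq=su+f,\qquad Q^\top q=su+f',\qquad\|f\|,\|f'\|\le CN\sqrt m\,\delta\|w_k\|.$$

Expanding the product gives

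$$s^2u^\top Q^{-1}u=(Q^\top q-f')^\top Q^{-1}(Qq-f)=s\,q^\top u-f'^\top q+f'^\top Q^{-1}f.$$

Since $\|w_k\|=O(\sqrt m)$, a large enough $C_1$ yields

$$|s\,u^\top Q^{-1}u-q^\top u|\le CN^{7/2}m^{3/2}\delta/\rho\le\gamma/4. \tag{9}$$

Consider the polynomial

$$P(s)=s\,u^\top\operatorname{adj}\big(\tilde T(g_0+sh_0)\big)u-(q^\top u)F(g_0,s).$$

Its degree is at most $N$, so $P(0)$ is the average of the values $P(s_k)$. By (9), $|P(s_k)|\le\gamma|F(g_0,s_k)|/4$. Also $|P(0)|=\gamma|F(g_0,0)|$. Hence

$$4|F(g_0,0)|\le\max_k|F(g_0,s_k)|.$$

Suppose that every root of $F(g_0,\cdot)$ had modulus greater than $N\rho$. Then $F(g_0,0)\ne0$, and factoring would give $|F(g_0,s_k)/F(g_0,0)|\le(1+1/N)^N<4$. This is a contradiction.

**Step 2: roots near $H$ have small slope.** Condition on $\Gamma$, $h$ and $b^\top g$, without assuming (7) or (8). Then $F$ is a fixed polynomial of degree at most $N$. In a real orthonormal basis of $H$, the $m-1$ coordinates of $g_0$ are independent shifted standard complex Gaussians. Each has density at most $1/\pi$.

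Let $\partial_j$ denote differentiation in the $j$-th coordinate. Define

$$\Phi_j(w)=\sum_s\left|\frac{\partial_jF(w,s)}{\partial_sF(w,s)}\right|^2,$$

where the sum is over the simple roots of $F(w,\cdot)$ with $|s|\le N\rho$.

Fix all coordinates of $w$ except the $j$-th, which we call $z$. The set

$$\mathcal C=\{(z,s):F=0,\ \partial_sF\ne0,\ |s|\le N\rho\}$$

is a countable disjoint union of measurable pieces of holomorphic graphs $s=s(z)$. On each piece, the real Jacobian of $z\mapsto s(z)$ is $|s'(z)|^2=|\partial_jF/\partial_sF|^2$. The area formula gives

$$\int_{\mathbb C}\Phi_j\,d^2z=\int_{|s|\le N\rho}\#\{z:(z,s)\in\mathcal C\}\,d^2s\le N\pi(N\rho)^2.$$

To justify the inequality, note that $\mathcal C$ is empty if $F$ vanishes identically on this slice. Otherwise, for all but finitely many $s$, the polynomial $z\mapsto F$ is nonzero and has at most $N$ roots.

The density bound now gives $\mathbb E\,\Phi_j(g_0)\le N^3\rho^2$. By Markov's inequality, with probability at least $0.9$,

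$$\sum_j\Phi_j(g_0)\le10mN^3\rho^2. \tag{10}$$

**Step 3: conclusion.** Events (7), (8) and (10) hold together with probability at least $0.78$. Let $v$ be the gradient at the root from Step 1. Its coordinates along $H$ are the $\partial_jF$, and $h_0^\top v=\partial_sF$. By (10),

$$\|v-(b^\top v)b\|\le\sqrt{10mN^3}\,\rho\,|h_0^\top v|\le CmN^{3/2}\rho\,\|v\|.$$

Substituting the value of $\rho$ proves the theorem. ∎

### A.4 Proof of Theorem 2

The bounds on running time and list size follow from the description of the algorithm.

**Estimation.** By (3) and Hölder's inequality, every monomial of degree at most $r$ in $\Sigma^{-1/2}X$ has second moment at most $K$. There are at most $(m+1)^r$ such monomials. By Chebyshev's inequality, with probability at least $1-\eta/2$, all their empirical means have error $\lesssim n^{-1/2}$.

Cumulants are fixed polynomials in moments, so the same error bound holds for cumulants. For large enough $c_1$ and $n\ge\Lambda^C$, we obtain

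$$\Sigma/2\preceq\hat\Sigma\preceq2\Sigma,\qquad\big\|\hat\kappa_j-(\hat\Sigma^{-1/2})^{\otimes j}\kappa_j(X)\big\|\le\delta\quad(5\le j\le r). \tag{11}$$

Fix a sample that satisfies (11). Replacing $\Sigma$ by $\hat\Sigma$ changes $d$ and all standard deviations by at most constant factors.

For an isolated source, write $\hat\Sigma^{-1/2}a=\alpha b$ with $\|b\|=1$ and $\alpha>0$. Since $aa^\top\preceq\Sigma$, we have $\alpha^2\le2$. Let $q$ be the tensor product of the two unit vectors $\hat\Sigma^{1/2}\omega_l/\|\hat\Sigma^{1/2}\omega_l\|$. By (4) and (11), every tensor $T$ formed by the algorithm satisfies

$$\|T[q]-\mu b^{\otimes3}\|\le\delta,\qquad\mu=\operatorname{cum}_j(\xi)\,\alpha^j\,q(b)\,(t^\top b)^{j-5}. \tag{12}$$

**Part (a).** The covariance of the two projections is $(\omega_1^\top a)(\omega_2^\top a)$. Visibility therefore gives $\alpha^2|q(b)|\ge1/(2K)$. Hence $\alpha\gtrsim1$ and $|q(b)|\gtrsim1$.

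Choose $j$ with $|\operatorname{cum}_j(\xi)|\ge1/K$. With probability at least $3/4$, we have $|t^\top b|\ge1/(10\sqrt m)$, and then $|\mu|\gtrsim1$. By (12) and the symmetry of $T$, hypothesis (5) holds with $u=\mu\,b\otimes b$ and $\gamma=|\mu q(b)|\gtrsim1$. By Theorem 1, each repetition has probability at least $9/16$ of producing an output whose angle to $b$ is $\lesssim\delta$.

The nearest real line to this output is at least as close to it as $b$ is. Passing to that line therefore at most doubles the angle to $b$. The line is unique: for a unit output $v$ close to $b$, the top eigenvalue of $\operatorname{Re}(vv^*)$ exceeds half its trace.

We obtain a real unit vector $v$ with $\|v-b\|\lesssim\delta$, up to sign. For $q'=q/\mu$,

$$\|T[q']-v^{\otimes3}\|\le\delta/|\mu|+3\|v-b\|\lesssim\delta,\qquad\|q'\|\lesssim1.$$

So $v$ passes (6) when $c_2$ is large enough. All repetitions fail with probability at most $\eta/(2m^2)$. By Lemma 2 there are at most $m^2$ directions, and a union bound proves (a).

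**Part (b).** Let $v$ pass (6), with minimizer $q'$. Then $\|q'\|\le\Lambda^{c_2}$ and $\|T[q']-v^{\otimes3}\|\le\Lambda^{c_2}\delta$. Contract this difference with $q$, and contract the difference in (12) with $q'$. Since $T$ is symmetric, $T[q'][q]=T[q][q']$. Thus

$$\|q(v)v-\mu q'(b)b\|\le2\Lambda^{c_2}\delta .$$

Projecting orthogonally to $b$ gives $|q(v)|\sin\angle(v,b)\le2\Lambda^{c_2}\delta$. This is (b) in whitened coordinates. ∎

### A.5 Proof of Corollary 1

Assumption 1 gives $I/K\preceq\operatorname{Cov}(Z)\preceq mKI$. It also gives $\mathbb E|w^\top Z|^{2r}\le Km^r\|w\|^{2r}$. Hence $Z$ satisfies (3) with $K^{r+1}m^r$ in place of $K$. So does $X$, because (3) is invariant under invertible linear maps.

Let $y$ be a proxy for $i$, and put $W=A^{-1}$. In Definition 1, take $\xi=E_i/\operatorname{sd}(E_i)$ and

$$R_1=\sum_{j\ne i}Ae_jE_j,\qquad R_2=AU,\qquad\omega_1=W^\top e_i,\qquad\omega_2=W^\top y.$$

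The projections are $Z_i$ and $y^\top Z$. Their covariance is $\operatorname{Var}(E_i)\ge1/K$, and their variances are $\lesssim1$. Some cumulant of $\xi$ of order between $5$ and $r$ has absolute value $\gtrsim1$. The source is therefore $\Lambda^C$-visible, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 3

We first record a symmetry. It shows that even the spurious list entries cannot adapt to the edge weights.

**Lemma 3 (Equivariance).** *Fix a sample of $Z$ with nonsingular sample covariance, and an invertible $A$. Run Algorithm 1 on the sample of $X=AZ$. As a set of lines, $A^{-1}\mathcal V$ has a distribution that does not depend on $A$.*

*Proof.* The matrix $O=\hat\Sigma_X^{-1/2}A\hat\Sigma_Z^{1/2}$ is orthogonal. It maps the whitened sample of $Z$ to the whitened sample of $X$. The law of $(t,g,h,\Gamma)$ is invariant under applying $O$ to every index. Under this coupling, the determinants and the test (6) are unchanged, while the output lines are multiplied by $O$. Finally, $\hat\Sigma_X^{1/2}O=A\hat\Sigma_Z^{1/2}$. ∎

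If the sample covariance is singular, we let the list be empty.

**The good event.** Apply Theorem 2 as in A.5, conditionally on $B$. Its conclusions and (11) hold with probability at least $1-\eta/2$. Since $\|x\|_\Sigma=\|Wx\|_{\operatorname{Cov}(Z)}$,

$$\|Wx\|\lesssim\|x\|_{\hat\Sigma}\lesssim\|Wx\|.$$

Say that $v\in\mathcal V$ is *$t$-close to $i$* if $\|Wv-\sigma e_i\|\le t$ for some scalar $\sigma$. Listed vectors have $\|v\|_{\hat\Sigma}=1$, so $1\lesssim|\sigma|\lesssim1$ whenever $t\le\Lambda^{-C}$. For some $\varepsilon=\Lambda^Cn^{-1/2}$, Theorem 2 gives the following.

- **(P1)** For each $i$, some $v\in\mathcal V$ is $\varepsilon$-close to $i$.
- **(P2)** If $v\in\mathcal V$, $y$ is a proxy for $i$, and $|(Wv)_i\,y^\top Wv|\ge s>0$, then $v$ is $(\varepsilon/s)$-close to $i$.

Under Condition A, Lemma 3 shows that the lines $W\mathcal V$ are independent of $B$. Each weight has density at most $K$, and $|\mathcal V|\lesssim1$. By a union bound, there is $\tau\gtrsim1$ such that, with probability at least $1-\eta/2$,

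$$|(Wv)_j+B_{ji}(Wv)_i|\ge\tau|(Wv)_i|\quad\text{for all }v\in\mathcal V\text{ and all edges }i\to j. \tag{13}$$

We work on these events from now on.

**Induction.** We fix $\Theta\ge1$ first, then $\theta$, and finally the lower bound on $n$. The factors hidden in $\lesssim$ do not depend on $\theta$, $n$, or the round. Put $\varepsilon_1=4\Theta^2\varepsilon$. The lower bound on $n$ makes $\varepsilon_1/\theta$ smaller than any required fixed power of $1/\Lambda$.

The induction hypothesis is that, for every $j\in D$, the declared children of $j$ are correct and

$$\|Wv_j-\sigma_je_j\|\le\varepsilon_1$$

for some scalar $\sigma_j$. We prove three claims under this hypothesis.

*Claim 1. If $i\notin D$ and $\operatorname{Ch}(i)\subseteq D$, some admissible pair $(i,v)$ has support contained in $\operatorname{Ch}(i)$.*

Take $v$ from (P1), with its scalar $\sigma$. Since $We_i=e_i-\sum_jB_{ji}e_j$, the coefficients $\beta=1/\sigma$ and $\alpha_j=B_{ji}/\sigma_j$ give a residual $\lesssim\varepsilon_1$.

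After multiplication by $W$, the regressors are small perturbations of multiples of distinct coordinate vectors. Their least singular value is therefore $\gtrsim1$. So the minimizer is unique, and its distance from these coefficients is $\lesssim\varepsilon_1$. These coefficients are bounded by a power of $\Lambda$ that does not involve $\Theta$. Choose $\Theta$ to be at least twice that power. The claim follows.

*Claim 2. Let $(i,v)$ be admissible with support $S$, and put $\nu=\beta Wv$. Then*

$$|\nu_i-1|\lesssim\theta,\qquad|\nu_j+B_{ji}|\lesssim\theta\quad(j\notin S\cup\{i\}). \tag{14}$$

Multiply the residual by $W$, and replace each $Wv_j$ by $\sigma_je_j$. The replacement costs at most $m\Theta\varepsilon_1\le\theta$. Thus

$$\Big\|We_i-\nu+\sum_{j\in D}\alpha_j\sigma_je_j\Big\|\lesssim\theta.$$

Reading off the coordinates, and using $|\alpha_j|\le\theta$ for $j\in D\setminus S$, gives (14).

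*Claim 3. If, in addition, $i$ has a proxy avoiding $\operatorname{Ch}(i)\cup S$, then $v$ is $\varepsilon_1$-close to $i$.*

Let $y$ be the proxy. If $j\ne i$ and $y_j\ne0$, then $j\notin S$ and $B_{ji}=0$, so $|\nu_j|\lesssim\theta$. For small enough $\theta$, both $\nu_i$ and $y^\top\nu$ are at least $1/2$. Since $|\beta|\le\Theta$, (P2) applies with $s=1/(4\Theta^2)$. This proves the claim.

The bound in Claim 3 does not depend on the errors of earlier rounds. Errors therefore do not accumulate along the graph.

**The inductive step.** By acyclicity, some node outside $D$ has all its children in $D$. By Claim 1, an admissible pair exists. Let $(i,v)$ be the selected pair, with support $S$.

Assume Condition A. If a child $j$ of $i$ were outside $S$, then (13) and (14) would give

$$\tau/2\le|\nu_j+B_{ji}\nu_i|\le|\nu_j+B_{ji}|+K|\nu_i-1|\lesssim\theta.$$

This is impossible for small enough $\theta$. Hence $\operatorname{Ch}(i)\subseteq S\subseteq D$. Claim 1 and the minimality of $|S|$ give $S=\operatorname{Ch}(i)$. Claim 3 then shows that $v$ is $\varepsilon_1$-close to $i$.

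Assume Condition B instead. Claim 1 and minimality give $|S|\le\Delta$, so Claim 3 applies. In particular, $|\nu_j|\le\Theta\varepsilon_1$ for all $j\ne i$. A child $j$ outside $S$ would then satisfy $1/K\le|B_{ji}|\lesssim\theta$ by (14), which is impossible for small enough $\theta$. Again $\operatorname{Ch}(i)\subseteq S\subseteq D$, and Claim 1 with minimality gives equality.

This completes the induction, so the graph is correct.

**The weights.** Let $V=[v_1,\dots,v_m]$. We have $\|WV-\operatorname{diag}(\sigma_j)\|\lesssim\varepsilon_1$ and $\|W\|\le1+mK$. It follows that

$$\|V^{-1}-\operatorname{diag}(\sigma_j)^{-1}W\|\lesssim\varepsilon_1.$$

Since $W$ has unit diagonal, rescaling the rows gives $\|\hat W-W\|\lesssim n^{-1/2}$. The algorithm solves at most $m^2|\mathcal V|$ least-squares problems, so its running time is polynomial. ∎

### A.7 Proof of Remark 1

Use the decomposition in A.5. The condition $\omega_2^\top R_2=0$ may now fail, so (4) gains the term $\kappa_j(R_2)[q]$.

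In the coordinates of $Z$, each entry of this term is a joint cumulant of $y^\top U$ with coordinates of $U$. Jensen's inequality gives $\mathbb E|U_i|^{2r}\le K$. The moment–cumulant formula and Cauchy–Schwarz then bound each entry by $\Lambda^C\operatorname{sd}(y^\top U)\lesssim n^{-1/2}$. Whitening and normalization cost polynomial factors. So (12) still holds after $c_1$ is enlarged.

The bound $\alpha^2|q(b)|\gtrsim1$ follows directly from $y_i=1$. The union bound in A.4 is needed for only $m$ sources. Thus (P1) and (P2) hold, and A.6 is unchanged. ∎

### A.8 Proof of Proposition 2

Let $J$ be a set of at least $p$ rows, and put $k=|J|-p+1$. The distance from a column of $M_J$ to the span of the others is the norm of a standard Gaussian vector in $\mathbb R^k$. It is at most $t$ with probability at most $t^k$. Hence $\sigma_{\min}(M_J)\ge t/\sqrt p$, except with probability at most $pt^k$.

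In that case every $i\notin J$ has a proxy supported on $J\cup\{i\}$, of norm at most $1+\|M\|_F\sqrt p/t$. Also, $\|M\|_F\le m\sqrt{2/\eta}$ with probability at least $1-\eta/2$.

For (a), choose for each $i$ a set of $p$ rows outside $\{i\}\cup\operatorname{Ch}(i)$. Take $t=\eta/(2m^2)$ and apply a union bound.

For (b), use all sets of $m-1-2\Delta$ rows. There are at most $2^m$ of them, and $k\ge\max(1,cm)$. Take $t=2^{-1/c}\eta/(2m)$, so that $2^mpt^k\le\eta/2$. ∎

### A.9 Proof of Theorem 4

The column space of $M$ contains a nonzero vector that vanishes on the last $p-1$ coordinates. By general position, it has no other zero. Normalize it as $e_1+\lambda$, where $\lambda$ is supported exactly on $\{2,\dots,k+1\}$. Regard $\beta$ as a vector on these coordinates too.

Let $\xi,E_1,\dots,E_m$ be independent uniform signs. Let $U_0$ be an independent, bounded, centered vector whose support spans $\{x\in\operatorname{col}M:x_1=0\}$. Define $L$ by $ML=(e_1+\lambda)\xi+U_0$. Then $M'L=(-e_1+\lambda)\xi+U_0$.

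Put $R=U_0+\sum_{j>1}e_jE_j$. The two models give

$$X=(e_1+\beta+\lambda)\xi+(e_1+\beta)E_1+R,$$

$$X'=(e_1+\beta+\lambda)E_1-(e_1+\beta)\xi+R.$$

These have the same law, because $(\xi,E_1)$ and $(E_1,-\xi)$ do.

If $\Delta\ge k$, both graphs have out-degree at most $\Delta$, which proves (a). If $2\Delta\ge k$, partition the support of $\lambda$ into sets $S,S'$ of size at most $\Delta$. Take $\beta=-\lambda$ on $S$ and zero elsewhere. Node $1$ then has children $S$ in one model and $S'$ in the other, which proves (b). ∎

### A.10 Proof of Theorem 5

Let $\varphi$ be the density of $N(0,\sigma^2)$, and define

$$f(x)=2\sum_{k\ge0}(-1)^k\varphi(|x|+1+2k),\qquad h(x)=\tfrac12\big(f(x-1)+f(x+1)\big).$$

The series alternates with decreasing terms, so $0\le f\le2\varphi$. For $|x|\ge1$ the sum defining $h$ telescopes, and $h(x)=\varphi(x)$. For $|x|<1$, Poisson summation gives

$$\varphi(x)-h(x)=\sum_{k\in\mathbb Z}(-1)^k\varphi(x+2k)=\sum_{l\ge1\text{ odd}}e^{-\pi^2\sigma^2l^2/8}\cos(\pi lx/2).$$

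The last sum has absolute value at most $e^{-\sigma^2}$. Hence $\|h-\varphi\|_1\le2e^{-\sigma^2}$, and $c=\int f=\int h$ satisfies $|c-1|\le2e^{-\sigma^2}$.

Let the $U_i$ be independent with density $f/c$. This density is even and at most $4\varphi$, which gives the tail and moment bounds. The density of $U_i+E_i$ is $h/c$, whose total variation distance from $\varphi$ is at most $2e^{-\sigma^2}$.

Summing over the $nm$ independent coordinates proves the bound for $A=I$. The general case follows because $N(0,\sigma^2I)$ is invariant under orthogonal maps. ∎

## B Related Work

**Latent-variable causal discovery.** The CICA model, the use of two-sided projections, and the one-factor form of Condition A come from Anonymous (n.d.). Sparsity is also used to select a model by Adams et al. (2021) and Cai & Hara (2026). The exchange of a noise term with a latent source, used in Theorem 4, goes back to Hoyer et al. (2008) and Salehkaleybar et al. (2020).

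Dai et al. (2026) characterize distributional equivalence for linear latent systems, including cyclic ones, and learn the equivalence class through overcomplete ICA. Frot et al. (2019) recover a Markov equivalence class for sparse graphs with few pervasive confounders. Tramontano et al. (2024) allow general confounding on a known mixed graph. In their model, no coefficient is generically identifiable when every pair is confounded. To our knowledge, Theorem 3 is the first polynomial guarantee that is uniform over the latent law and allows pervasive confounding of nearly full rank.

**Counting thresholds.** The factor of two in Condition B is the familiar one from sparse representation (Donoho & Elad, 2003). Related thresholds appear for a single outcome with many treatments (Miao et al., 2023; Tang et al., 2023). There, the roles of the variables are known and the loadings come from a factor model for the treatments.

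**Tensor methods.** The closest algorithmic result is that of Goyal et al. (2014). They solve overcomplete ICA under Gaussian noise when the tensor powers of all mixing columns are well conditioned. Their analysis of Jennrich's algorithm, like that of Bhaskara et al. (2014), depends on the conditioning of the full decomposition. Theorem 1 needs only the summand being recovered.

**Perturbed eigenvalue problems.** Gaussian regularization is used by Banks et al. (2023), and inverse bounds like (8) are standard in smoothed analysis (Sankar et al., 2006). Hochstenbach et al. (2019) solve singular pencils by perturbation. Lotz & Noferini (2020) give first-order probabilistic bounds for their simple eigenvalues. Theorem 1 differs in giving a non-asymptotic bound for the whole normal vector, with no separation from the rest of the spectrum.
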